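# POPULATION INFERENCE FOR BOUNDARY MEASURES AND MINKOWSKI FUNCTIONALS: HOW MANY POINTS PER IMAGE ARE NEEDED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ independent copies of a random smooth body $G\subset\mathbb R^d$. Each is inspected only at $k$ uniform points, labelled as inside or outside, with $k$ fixed and $N\to\infty$. Let $M_0,\dots,M_d$ be the Minkowski functionals, so that $M_0$ is the volume, $M_1$ the boundary measure and $M_d$ a multiple of the Euler characteristic. Under a moment condition on the smoothness of $G$, the mean of $M_q$ can be estimated consistently if and only if $k\ge q+1$. For a product $M_{q_1}\cdots M_{q_m}$ the threshold is $\sum_i(q_i+1)$. Necessity follows from a construction of two random ellipsoids (possibly empty if $q=d$) with different means of $M_q$ and equally distributed sections on every plane of dimension less than $q$. Under a uniform rolling condition, and for $k\ge q+1$, we obtain asymptotic normality. We also find the minimax rate, which is $N^{-1/2}$ for $q\in\{0,d\}$, and $N^{-2/(q(d+2)+3)}$ for $1\le q\le d-1$ provided that $2q\le d+2$. This covers every $q$ when $d\le4$.

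*Keywords:* Minkowski functionals; nonparametric set estimation; random set; stereology; minimax rate

2020 Mathematics Subject Classification: Primary 60D05; 62G05; 62G20

## 1. Introduction

The size and shape of a smooth compact body $G\subset\mathbb R^d$, $d\ge2$, are summarized by the coefficients of its parallel volume. Write $\Gamma$ for the boundary, $\mu$ for Lebesgue measure and $\sigma$ for surface measure. Let $e_j(\kappa)$ be the $j$th elementary symmetric function of the principal curvatures. For small $\varepsilon$, the points within distance $\varepsilon$ of $G$ occupy a volume $M_0+\sum_{q=1}^d\varepsilon^qM_q/q$ (see [8]), where

$$M_0(G)=\mu(G),\qquad M_q(G)=\int_\Gamma e_{q-1}(\kappa)\,d\sigma,\quad 1\le q\le d. \tag{1}$$

These are the *Minkowski functionals*. In particular, $M_1$ is the boundary measure and $M_d$ is a multiple of the Euler characteristic $\chi$. The *contour index* is $C_0=M_1/M_0^{(d-1)/d}$.

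Cuevas *et al.* [7] estimated $M_1$ from random points labelled as inside or outside $G$. Armendáriz *et al.* [2] proved asymptotic normality for a related estimator, and derived tests for $M_1$ and $C_0$. Later work includes [1], [10] and [11]. In all these papers there is one set and the number of points tends to infinity. As [2] points out, in medical applications the set is itself drawn from a population, and this variability calls for a further stochastic model. That paper also suggests estimating the other Minkowski functionals.

We take up both questions. We observe many individuals, each at a *bounded* number $k$ of points, so that no single body can be reconstructed. The data then reflect the population only through its *$k$-point function*

$$(x_1,\dots,x_k)\mapsto \mathrm P(x_1\in G,\dots,x_k\in G),$$

and we must first decide which means this function determines.

Some cases are known. For the volume, this is the classical problem of binomial mixtures. The mean boundary measure is determined by the two-point function; see Matheron [14] and Galerne [9]. Lachièze-Rey [12], [13] proved that three points determine the mean Euler characteristic of a regular planar set. In [12] he asked about the extension to higher dimensions and to all Minkowski functionals. Artstein and Shapira [3] study when finitely many points drawn from a random set determine its whole law.

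There is a parallel question in stereology. Crofton's formula gives $M_q$ from sections of dimension $q$, and it is a working principle that lower-dimensional sections do not suffice without assumptions on shape [4]. For spheroids in $\mathbb R^3$, non-uniqueness in the unfolding problem was studied by Cruz-Orive [6]. We do not know of a proof of the principle for smooth convex bodies and general $d$ and $q$.

Our main contribution is the exact threshold. Give $M_q$ the weight $q+1$. Among smooth populations satisfying a moment condition, the mean of a polynomial in $M_0,\dots,M_d$ can be estimated consistently if and only if its weighted degree is at most $k$. This answers the question of [12] for such populations, and shows that the number of points cannot be reduced. We also prove the stereological principle, using only ellipsoids. Under a uniform rolling condition we obtain confidence intervals and, except when $(d+2)/2<q<d$, the minimax rate for the mean of $M_q$.

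The estimators come from the Hessian integral of a blurred image. For $q=1$ this is a form of the heat-content approximation of the perimeter [15], and a bias of second order was found for graph cuts in [10]. Blurred images are used to estimate surface area and mean curvature in [19]. The link between Hessian integrals and curvature integrals is classical [16], [20]. Our counterexamples use Cayley's determinantal operator from invariant theory [5].

Section 2 introduces the model, the estimators and the hypotheses. The results are stated and discussed in Section 3, and proved in Section 4.

## 2. Model and hypotheses

### 2.1. Sampling model and estimators

All bodies are assumed to lie in $Q=[\frac14,\frac34]^d$. Let $G_1,\dots,G_N$ be independent copies of a random compact set $G$, whose law we call the *population*. For each individual we have a *record*

$$(Z_l,\delta_l),\quad 0\le l\le k-1.$$

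The $Z_l$ are independent and uniform on $[0,1]^d$, independent of the body, and $\delta_l$ indicates whether $Z_l$ belongs to it. This is model M1 of [2], applied independently to each individual. The law of a record is determined by the $k$-point function, in which repeated arguments are allowed.

For a polynomial $F(t_0,\dots,t_d)$, put

$$\theta_F=\mathrm E\,F(M_0(G),\dots,M_d(G)),\qquad \theta_q=\mathrm E\,M_q(G).$$

The *order* of the monomial $t_{q_1}\cdots t_{q_m}$ is $\sum_i(q_i+1)$. The order of $F$ is the largest order of its monomials.

For a matrix $A$, let $e_q(A)$ be the sum of its principal minors of size $q$, and let $e_q(A_1,\dots,A_q)$ be the associated symmetric multilinear form. Denote the standard normal densities on $\mathbb R$ and $\mathbb R^j$ by $\varphi$ and $\varphi_j$, and put $c_q=\int\varphi^{q+1}$. For $1\le q\le d$, define

$$\Psi_q(w_1,\dots,w_q)=\frac q{c_q}\int\varphi_d(z)\,e_q\big(D^2\varphi_d(z-w_1),\dots,D^2\varphi_d(z-w_q)\big)\,dz .$$

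This kernel is a polynomial times a nondegenerate Gaussian. It is invariant under a common rotation of its arguments.

Given a smoothing parameter $h=h_N\in(0,1]$, we compute from each record $S_0=\delta_0$ and

$$S_q=h^{-q(d+1)}\,\delta_0\prod_{l=1}^q(1-\delta_l)\;\Psi_q\Big(\frac{Z_1-Z_0}h,\dots,\frac{Z_q-Z_0}h\Big). \tag{2}$$

Thus $S_q$ uses one inner point and $q$ outer points. The estimator $\hat\theta_q$ is the sample mean of $S_q$ over the $N$ records, and $\hat s_q^2$ denotes its sample variance.

For a monomial of order at most $k$, we compute $S_{q_1},\dots,S_{q_m}$ from disjoint groups of points of a record, multiply them, and average over the records. By linearity this defines $\hat\theta_F$ for every $F$ of order at most $k$.

### 2.2. Hypotheses

For $y\in\Gamma$, let $\varrho(y)$ be the largest radius for which there are two open balls of that radius, tangent to each other at $y$, one contained in $G$ and the other disjoint from it. We call $G$ a *smooth body* if $\inf_\Gamma\varrho>0$; the empty set is allowed. Put

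$$K(G)=\int_\Gamma\varrho(y)^{1-d}\,d\sigma(y).$$

**(H0)** $G$ is almost surely a smooth body, and $K(G)$ has finite moments of all orders.

The quantity $K(G)$ is scale invariant and bounds every $|M_q(G)|$, $q\ge1$, up to a constant. The hypothesis allows arbitrarily small components.

**(H1)** For a fixed $r>0$, $G$ belongs almost surely to the class $\mathcal G_r$ of nonempty bodies with $\varrho\ge r$ on $\Gamma$.

This is the usual rolling condition of set estimation [22], and it implies (H0). We write $\mathcal P_r$ for the set of populations satisfying it.

**(H2)** $h\to0$ and $Nh^{2k(d+1)}/\log N\to\infty$.

**(H3)** $Nh^{dq+1}\to\infty$ and $Nh^{\gamma_q}\to0$, where $\gamma_q=q(d+2)+3$.

Hypothesis (H2) is used for consistency and (H3) for asymptotic normality. For $h=N^{-a}$, the latter reads $1/\gamma_q<a<1/(dq+1)$.

## 3. Asymptotic results

We begin with consistency.

**Theorem 1.** *Under (H0) and (H2), if $F$ has order at most $k$, then $\hat\theta_F\to\theta_F$ almost surely.*

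The condition on the order cannot be weakened, whatever estimator is used.

**Theorem 2.** (a) *Let $1\le q\le d$. There are two random ellipsoids $E^+$ and $E^-$ such that $\mathrm E\,M_q(E^+)\ne\mathrm E\,M_q(E^-)$, while $E^+\cap L$ and $E^-\cap L$ have the same law for every affine plane $L$ of dimension less than $q$. If $q<d$, they can be taken uniformly close to a fixed ball. If $q=d$, they have bounded size and bounded axis ratios, and may be empty.*

(b) *If $F$ has order greater than $k$, there are two populations satisfying (H0) with the same $k$-point function and different values of $\theta_F$. Hence no estimator is consistent for both. If $F$ does not involve $t_d$, both populations can be taken in $\mathcal P_r$ for some $r>0$.*

**Corollary 1.** *For every $k$ there are $r>0$ and two populations in $\mathcal P_r$ with the same $k$-point function and different mean contour indices.*

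We turn to the limit distribution. Let $w_{l1}$ be the first coordinate of $w_l$, and put

$$\tau_q^2=\int\Psi_q(w)^2\,\big(\min_l w_{l1}\big)_+\,dw .$$

**Theorem 3.** *Let $1\le q\le d$ and $k\ge q+1$. Under (H1),*

$$\mathrm E(\hat\theta_q-\theta_q)^2\le C\Big(h^4+\frac1{Nh^{q(d+2)-1}}\Big), \tag{3}$$

*where $C$ depends only on $d$ and $r$. If (H3) also holds, then*

$$\sqrt{Nh^{q(d+2)-1}}\,(\hat\theta_q-\theta_q)\xrightarrow{w}N(0,\tau_q^2\theta_1),\qquad \frac{\sqrt N(\hat\theta_q-\theta_q)}{\hat s_q}\xrightarrow{w}N(0,1).$$

*The second convergence is uniform over $\mathcal P_r$.*

The obstacle in Corollary 1 disappears under sequential sampling. After the two points used for $S_1$, keep drawing points until one falls inside the body. Let $T$ be the number of these further points that fall outside, and put

$$S_C=S_1\prod_{i=1}^T\Big(1+\frac{d-1}{d\,i}\Big).$$

**Corollary 2.** *Under (H1), the sample mean of $S_C$, as an estimator of $\mathrm E\,C_0(G)$, satisfies (3) with $q=1$. If (H3) holds with $q=1$, its studentized error converges weakly to $N(0,1)$.*

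Our last result gives the optimal rates. The infimum below is over all estimators based on the $N$ records.

**Theorem 4.** *Fix $k\ge q+1$ and $0<r\le r_0(d)$, where $r_0(d)$ is a small constant. Then*

$$\inf_{\tilde\theta}\ \sup_{\mathcal P_r}\ \mathrm E|\tilde\theta-\theta_q|\ \asymp\ \begin{cases}N^{-1/2}, & q=0\text{ or }q=d,\\[2pt] N^{-2/(q(d+2)+3)}, & 1\le q\le d-1\text{ and }2q\le d+2.\end{cases}$$

*The second rate is an upper bound for all $1\le q\le d-1$.*

We add some comments.

*The number of points.* In $\mathbb R^3$, the means of the volume, surface area, integrated mean curvature and Euler characteristic need exactly 1, 2, 3 and 4 points per individual. The inter-individual variance of the boundary measure needs exactly four points in every dimension. In Theorem 2(b) the $k$-point functions agree everywhere, so choosing the $k$ points deliberately, or even adaptively, would not help.

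*Stereology.* Place independent, uniformly rotated copies of $E^\pm$ at the points of a stationary Poisson process. The nonempty sections with a plane of dimension less than $q$ form a Poisson process. By Theorem 2(a), its intensity measure is the same for both signs. The mean of $M_q$ per unit volume is different. For $q=d$, it is the number of particles per unit volume that differs.

*The convergence rate.* In the plane, the optimal rate for the mean boundary length is $N^{-2/7}$. In space, the four rates are $N^{-1/2}$, $N^{-1/4}$, $N^{-2/13}$ and $N^{-1/2}$. The Euler characteristic therefore needs the most points, yet admits the parametric rate. In the cases covered by Theorem 4, no fixed number of additional points improves the exponent.

*What is not proved.* Our counterexample for the Euler characteristic uses arbitrarily small ellipsoids. It satisfies (H0) but not (H1), and we do not settle the threshold for $\chi$ within a fixed class $\mathcal P_r$. Nor do we claim that the upper bound in Theorem 4 is optimal when $(d+2)/2<q<d$. The first such case is $d=5$, $q=4$.

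## 4. Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $h$, $N$ or $G$. They may depend on $r$ when $G\in\mathcal G_r$.

We use the following standard facts about $G\in\mathcal G_r$; see [8] and [22]. The boundary is of class $C^{1,1}$, with outer normal $\nu$, and $c\le\sigma(\Gamma)\le C$. The signed distance $b$, positive in $G$, has a Lipschitz gradient on the tube $\{|b|\le r/2\}$. This tube is parametrized by $x=y-s\nu(y)$, $y\in\Gamma$, with

$$b(x)=s,\qquad \nabla b(x)=-\nu(y),\qquad dx=\prod_i(1-s\kappa_i)\,ds\,d\sigma(y).$$

For almost every $y$, the matrix $-D^2b(x)$ vanishes on $\nu(y)$ and has tangential eigenvalues $\kappa_i/(1-s\kappa_i)$. Finally, take coordinates $(x',z)$ centred at $y$, with $z$ along $-\nu(y)$. In the cylinder $\{|x'|\le r/4,\ |z|\le r/2\}$, the body is an epigraph $\{z\ge f(x')\}$ with $|f(x')|\le|x'|^2/r$.

### 4.1. Proof of Theorem 1

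Fix $1\le q\le d$ and consider the Hessian integral $\mathcal E(u)=\int u\,e_q(-D^2u)\,dx$. Let $T(A)=\partial e_q(A)/\partial A$. The matrix field $T(D^2u)$ is divergence free [16], so integration by parts gives

$$q\,\mathcal E(u)=\int\nabla u^{\top}T(-D^2u)\nabla u\,dx, \tag{4}$$

$$\mathcal E(u)-\mathcal E(v)=(q+1)\int_0^1\!\!\int(u-v)\,e_q(-D^2u_s)\,dx\,ds, \tag{5}$$

where $u_s=v+s(u-v)$. By mollification, these identities also hold for rapidly decreasing functions with bounded weak second derivatives.

From now on $u=\mathbf 1_G*g_h$, where $g_h=h^{-d}\varphi_d(\cdot/h)$. Put $M_{q,h}(G)=qh^q\mathcal E(u)/c_q$. We have $-D^2u=\mathbf 1_{\mathbb R^d\setminus G}*D^2g_h$. Hence, by multilinearity, $M_{q,h}(G)$ is the integral of (2) over $(\mathbb R^d)^{q+1}$. Since $G\subset Q$, restricting the points to the unit cube only removes a Gaussian tail, and

$$\mathrm E[S_q\mid G]=M_{q,h}(G)+O(e^{-c/h^2}) \tag{6}$$

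uniformly in $G$.

**Lemma 1.** *Uniformly over $G\in\mathcal G_r$, we have $M_{q,h}(G)=M_q(G)+O(h^2)$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Put $v=\mathbf 1_G+\zeta(b)\,(\Phi(b/h)-\mathbf 1_G)$, where $\zeta$ is smooth, equals 1 on $[-r/8,r/8]$ and vanishes outside $[-r/4,r/4]$. The region $\{|b|>r/8\}$ contributes $O(e^{-c/h^2})$ to the integrals below. In the remaining region write $x=y-ht\nu(y)$, so that $v=\Phi(t)$.

By (4), up to that exponentially small error,

$$qh^q\mathcal E(v)=\int_\Gamma\int\varphi(t)^{q+1}\,e_{q-1}\Big(\frac{\kappa}{1-ht\kappa}\Big)\prod_i(1-ht\kappa_i)\,dt\,d\sigma .$$

Expand in $ht$. The linear term is odd in $t$, so the right-hand side is $c_qM_q(G)+O(h^2)$. It remains to prove that $\mathcal E(u)-\mathcal E(v)=O(h^{2-q})$.

Fix $y$, extend its graph function $f$ by zero outside $\{|x'|\le r/4\}$, and put $f_h(w)=h^{-2}f(hw)$. Then $|f_h(w)|\le|w|^2/r$ and $h|f_h(w)|\le|w|/4$. Near the normal segment through $y$,

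$$u(hx',ht)=\int\Phi\big(t-hf_h(w)\big)\,\varphi_{d-1}(x'-w)\,dw,$$

up to an error that is $O(e^{-c/h^2})$ together with its first two derivatives. Derivatives in $x'$ fall on the Gaussian factor. We expand $\Phi$ and its derivatives about $t$, and write $O_*(a)$ for $O(ae^{-ct^2})$. At $x'=0$ this gives

$$u-v=-h\varphi(t)\beta+O_*(h^2),$$

$$-h^2D^2u=\begin{pmatrix}h\varphi(t)B+O_*(h^2)&O_*(h)\\ O_*(h)&t\varphi(t)+O_*(h)\end{pmatrix}.$$

Here $\beta$ and $B$ are the value and the Hessian of $f_h*\varphi_{d-1}$ at 0. They are bounded, and they do not depend on $t$.

The matrix $-h^2D^2v$ has the same form, with $B$ replaced by the second fundamental form at $y$. So does $-h^2D^2u_s$, with a convex combination $B_s$ of the two. Expanding the principal minors, we obtain

$$h^{2q}(u-v)\,e_q(-D^2u_s)=-h^q\,t\,\varphi(t)^{q+1}\,\beta\,e_{q-1}(B_s)+O_*(h^{q+1}).$$

The leading term is odd in $t$, and $dx=h(1+O(h|t|))\,dt\,d\sigma$. Substitution in (5) gives $O(h^{2-q})$. ∎

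**Lemma 2.** *For every smooth body and every $h>0$, $|M_{q,h}(G)|\le CK(G)$, where $C$ depends only on $d$.*

*Proof.* In (4), write one gradient as $\nabla u(x)=-\int_\Gamma g_h(x-y)\nu(y)\,d\sigma(y)$, and bound the other by $C/h$. Let $P_y$ be the projection onto $\nu(y)^\perp$. In an orthonormal basis containing $\nu(y)$, the entries of $\nu(y)^\top T(A)$ are sums of minors of size $q-1$ that omit the row of $\nu(y)$. Therefore

$$|\mathcal E(u)|\le\frac Ch\int_\Gamma\int g_h(x-y)\,|P_yD^2u(x)|^{q-1}\,dx\,d\sigma(y).$$

Let $H_y$ be the half-space with outer normal $\nu(y)$ at $y$. Its blurred indicator has no tangential derivatives, so $P_yD^2u=P_y\big[(\mathbf 1_G-\mathbf 1_{H_y})*D^2g_h\big]$. The two tangent balls show that

$$G\,\triangle\,H_y\subset\{z:\ |\nu(y)\cdot(z-y)|\le|z-y|^2/(2\varrho(y))\}.$$

Put $a=|x-y|/h$. In the shell $j\le|z-x|/h\le j+1$, this set lies in a slab of width $h^2(a+j+1)^2/\varrho(y)$. Summing over $j$ against the Gaussian decay of $D^2g_h$, we get

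$$|P_yD^2u(x)|\le\frac{C(1+a^2)}{h\,\varrho(y)}.$$

Hence $h^q|\mathcal E(u)|\le C\int_\Gamma\varrho^{1-q}d\sigma$. This is at most $CK(G)$, because $\varrho\le1$. ∎

It suffices to prove Theorem 1 for a monomial. Given $G$, the factors $S_{q_1},\dots,S_{q_m}$ are independent. By (6) and Lemma 1, the conditional mean of their product tends to $\prod_iM_{q_i}(G)$ for every smooth body. By Lemma 2 it is bounded by $C(1+K(G))^m$. Thus $\mathrm E\,\hat\theta_F\to\theta_F$ by (H0).

The product is bounded by $Ch^{-k(d+1)}$. Hoeffding's inequality, (H2) and the Borel–Cantelli lemma now give $\hat\theta_F-\mathrm E\,\hat\theta_F\to0$ almost surely. ∎

### 4.2. Proof of Theorem 2

Let $\xi=(\xi_{ij})_{0\le i,j\le n}$ be a real matrix variable, with $n\ge q$. Cayley's operator is

$$\Omega=\det(\partial/\partial\xi_{ij})_{0\le i,j\le q}.$$

If $p$ is a smooth, compactly supported probability density of $\xi$, then $\int\Omega p=0$. So there is a constant $c_p>0$ for which $p_\pm=c_p\big(p+(\Omega p)_\pm\big)$ are both probability densities. They satisfy

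$$p_+-p_-=c_p\,\Omega p,\qquad p_\pm\ge c_p\,p. \tag{7}$$

**Lemma 3.** *Let $W$ be an $(n+1)\times j$ matrix and put $X=W^\top\xi W$.*

(i) *If $j\le q$, then $X$ has the same law under $p_+$ and $p_-$.*

(ii) *If $j=q+1$ and $W_0$ consists of the first $q+1$ rows of $W$, then, for smooth $H$,*

$$\Omega[H(X)]=(\det W_0)^2\,\det(\partial/\partial X)H .$$

*Proof.* On functions of $X$, the matrix of derivatives $\partial/\partial\xi$ equals $W(\partial/\partial X)W^\top$, and its entries commute. The Cauchy–Binet formula gives (ii). It also gives $\Omega[H(X)]=0$ when $j\le q$, and then $\int H(X)\,\Omega p\,d\xi=0$ by integration by parts. ∎

*Proof of (a).* Take $n=d$, and put

$$g_\xi(x)=(1,x)\,\xi\,(1,x)^\top,\qquad E_\xi=\{g_\xi\ge0\}.$$

Let $\xi^*=\operatorname{diag}(1,-1,\dots,-1)$ if $q<d$, and $\xi^*=\operatorname{diag}(0,-1,\dots,-1)$ if $q=d$. Choose $p$ positive at $\xi^*$ and supported in a small neighbourhood of it. Let $E^\pm=E_\xi$, where $\xi$ has density $p_\pm$. Almost surely these sets have the shapes stated in the theorem.

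Let $L$ be a plane through $x_0$ with orthonormal directions $v_1,\dots,v_{j-1}$. Let $W$ have columns $(1,x_0),(0,v_1),\dots,(0,v_{j-1})$. The section $E_\xi\cap L$ is a function of $X=W^\top\xi W$. By Lemma 3(i), its two laws agree if $\dim L<q$.

Now let $\dim L=q$. Let $\bar X$ be the symmetric part of $X$ and $-A$ its lower $q\times q$ block; the matrix $A$ is close to the identity. By the Schur complement formula,

$$J:=(-1)^q\det\bar X=\det A\cdot\max_Lg_\xi .$$

So $E_\xi$ meets $L$ exactly when $J\ge0$. The function $J$ is affine in $\xi_{00}$, with slope $\det A$. Under $p$ it therefore has a continuous, compactly supported density $f_L$.

The symmetric Cayley identity [5, Theorem 2.2] states that

$$\det(\partial/\partial X)\,(\det\bar X)^\alpha=P(\alpha)\,(\det\bar X)^{\alpha-1},\qquad P(\alpha)=\prod_{i=0}^q\Big(\alpha+\frac i2\Big).$$

Thus $\det(\partial/\partial X)J^\alpha=(-1)^qP(\alpha)J^{\alpha-1}$ on $\{J>0\}$. For $\alpha>q+1$, Lemma 3(ii) and integration by parts yield

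$$\int J_+^\alpha\,\Omega p\,d\xi=-(\det W_0)^2\,P(\alpha)\int_0^\infty t^{\alpha-1}f_L(t)\,dt .$$

Both sides are analytic for $\operatorname{Re}\alpha>0$, so we may let $\alpha\downarrow0$. By (7),

$$\mathrm P(E^+\cap L\ne\varnothing)-\mathrm P(E^-\cap L\ne\varnothing)=-c_p\,q!\,2^{-q}\,(\det W_0)^2f_L(0). \tag{8}$$

If $q=d$, then $L=\mathbb R^d$, $\det W_0\neq0$ and $f_L(0)>0$. Thus (8) says that the mean Euler characteristics differ.

If $q<d$, Crofton's formula [18, Section 5.1] shows that $M_q$ of a convex body is a positive multiple of the invariant measure of the $q$-planes that meet it. The right-hand side of (8) is never positive. Moreover, $\det W_0\ne0$ for almost every $L$, and $f_L(0)>0$ for all $L$ near a tangent plane of the unit ball $E_{\xi^*}$. Integration over $L$ proves (a). ∎

*Proof of (b).* Let $w>k$ be the order of $F$. Among its monomials of order $w$, choose one with the largest number of factors, say $t_{q_1}\cdots t_{q_m}$.

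Take $m$ disjoint closed balls in $Q$. In the $i$th, place a rescaled pair $E_i^\pm$ given by (a) for $q=q_i$. If $q_i=0$, use two deterministic balls of different radii. Let $\Lambda_i$ be the law of $E_i^+$ minus that of $E_i^-$.

Any $q_i$ points lie in a plane of dimension less than $q_i$. So $E_i^+$ and $E_i^-$ have the same $q_i$-point function. They also satisfy (H0), since $K$ is bounded on ellipsoids with bounded axis ratios. By Theorem 1,

$$\Lambda_i\text{ annihilates every monomial in }M_0,\dots,M_d\text{ of order at most }q_i. \tag{9}$$

Choose signs $(s_1,\dots,s_m)$ uniformly among those with product $+1$, or among those with product $-1$. Given the signs, let $G$ be the union of independent copies of the $E_i^{s_i}$. This defines two populations. The components are uniformly separated, so (H0) holds, and (H1) holds if no $q_i$ equals $d$. The difference of the two laws is the image of $2^{1-m}\Lambda_1\otimes\dots\otimes\Lambda_m$.

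Given $k<\sum_i(q_i+1)$ points, some ball $i$ contains at most $q_i$ of them. Hence the two $k$-point functions coincide.

It remains to integrate $F$. Each $M_q(G)$ is the sum of its values on the $m$ pieces. Expanding a monomial of $F$ therefore distributes its factors among the balls. By (9), a term survives only if ball $i$ receives order at least $q_i+1$ for every $i$. The monomial then has order exactly $w$ and at least $m$ factors. By our choice it has exactly $m$ factors, so ball $i$ receives the single factor $M_{q_i}$. Thus only the chosen monomial contributes. Its contribution is a nonzero multiple of $\prod_i\int M_{q_i}\,d\Lambda_i\neq0$. ∎

*Proof of Corollary 1.* Take $k+2$ disjoint congruent balls. Let $G$ consist of the first ball and a random subset of the others, uniform among the subsets of even size or among those of odd size. In both cases, any $k$ of the optional balls are present independently with probability $\frac12$. So the $k$-point functions agree.

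With $j$ optional balls, $C_0(G)=c(1+j)^{1/d}$. The two means differ by a nonzero multiple of the $(k+1)$th finite difference of this function at 0. That difference is not zero, because the $(k+1)$th derivative has constant sign. ∎

### 4.3. Proof of Theorem 3

By (6) and Lemma 1, the bias is $O(h^2)$. For $G\in\mathcal G_r$ and $w=(w_1,\dots,w_q)$, we claim that

$$\mu\{x\in G:\ x+hw_l\notin G\text{ for all }l\}=h\int_\Gamma\big(\min_l w_l\cdot\nu\big)_+\,d\sigma+O(h^2|w|^2).$$

This is trivial if $h|w|>r/4$. Otherwise, the points concerned are $x=y-s\nu(y)$ with $0\le s\le h|w|$. The claim then follows from the expansion $b(x+hw_l)=s-hw_l\cdot\nu(y)+O(h^2|w|^2)$.

We integrate against powers of $|\Psi_q|$ and use rotation invariance. Uniformly over $\mathcal G_r$,

$$\mathrm E[S_q^2\mid G]=h^{1-q(d+2)}\big(\tau_q^2M_1(G)+O(h)\big), \tag{10}$$

$$\mathrm E[|S_q|^j\mid G]\le Ch^{dq+1-jq(d+1)},\qquad j=3,4. \tag{11}$$

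The kernel $\Psi_q$ is analytic, and by Lemma 1 it is not identically zero. So $\tau_q>0$. The bias bound and (10) prove (3).

Since $\theta_1\ge c$, the Berry–Esseen ratio of the sample mean is $O((Nh^{dq+1})^{-1/2})$ by (10) and (11). The relative error of $\hat s_q^2$ is of the same order in probability. The bias divided by the standard deviation is $O((Nh^{\gamma_q})^{1/2})$. All three tend to zero under (H3), uniformly over $\mathcal P_r$, which proves both limits. ∎

*Proof of Corollary 2.* Put $v=\mu(G)\ge c$ and $a=(d-1)/d$. Given $G$, the variable $T$ is independent of $S_1$, and the binomial series gives

$$\mathrm E\Big[\prod_{i=1}^T\Big(1+\frac ai\Big)\,\Big|\,G\Big]=v\sum_{t\ge0}\binom{a+t}t(1-v)^t=v^{-a}.$$

The product lies between 1 and $1+T$, so its conditional moments are bounded. Thus $S_C$ has bias $O(h^2)$, and its moments have the orders given by (10) and (11). The preceding proof applies. ∎

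### 4.4. Proof of Theorem 4

For $1\le q\le d-1$, the upper bound follows from (3) with $h=N^{-1/\gamma_q}$. For $q=0$, use $\hat\theta_0$. For $q=d$, use the sample mean of the statistic in the next lemma, a variant of familiar facts from digital topology (compare [12]).

**Lemma 4.** *There is a bounded function $S_\chi$ of $d+1$ labelled points such that $\mathrm E[S_\chi\mid G]=\chi(G)$ for all $G\in\mathcal G_r$.*

*Proof.* Take a periodic triangulation of $\mathbb R^d$ with mesh $a$. Move each vertex $v$ to an arbitrary point $z_v$ of a ball $B_v$ of radius $ca$ around it. For small $c$, the result is a triangulation with uniformly nondegenerate simplices.

Let $b_a$ be the piecewise linear interpolant of $b$. Then $|b_a-b|\le Ca$ everywhere, and $|\nabla b_a-\nabla b|\le Ca/r$ on $\{|b|\le r/4\}$. For $a/r$ small, $b_a$ is strictly monotone along the normal segments of this tube, and has the sign of $b$ outside it. So $\{b_a\ge0\}$ is homeomorphic to $G$.

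This set also deformation retracts onto the subcomplex spanned by the vertices with $b\ge0$: shrink the other barycentric coordinates linearly to zero. Summing over the simplices $\Sigma$ of all dimensions, we get

$$\chi(G)=\sum_\Sigma(-1)^{\dim\Sigma}\prod_{v\in\Sigma}\mathbf 1_G(z_v).$$

Average over independent uniform $z_v\in B_v$. Only finitely many simplices, with all their balls inside the unit cube, contribute. For each of them, assign distinct sample points $Z_l$ to its at most $d+1$ vertices, and replace $\mathbf 1_G(z_v)$ by $\delta_l\mathbf 1\{Z_l\in B_v\}/\mu(B_v)$. ∎

For the lower bounds we use Le Cam's method [21, Theorem 2.2]. If the laws of one record under two populations have squared Hellinger distance $H^2\le1/N$, then the minimax risk is at least a constant times the difference of the two parameters. For $q\in\{0,d\}$, mix one ball and two disjoint balls with weights $\frac12\pm cN^{-1/2}$. From now on, $1\le q\le d-1$ and $2q\le d+2$.

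*The two populations.* Write points as $(x,z)\in\mathbb R^{d-1}\times\mathbb R$, and fix a $C^\infty$ body with a flat piece of boundary. We change origin and scale, which affects only constants, so that the box $\{|x|_\infty\le5,\ |z|\le1\}$ lies in $Q$ and meets the body in $\{z\le0\}$. For smooth $f$ supported in $\{|x|_\infty\le4\}$, let $G_f$ be obtained by replacing $\{z\le0\}$ by $\{z\le f(x)\}$ in the box. If $\|f\|_{C^2}$ is small, then $G_f\in\mathcal G_{r_0}$ for a fixed $r_0$.

Let $h=2^{-J}$, and fix a small $\epsilon>0$. The random function $f$ is a sum of terms of two kinds, with independent coefficients.

The *tilts* are indexed by a level $0\le j\le J$ and a point $m\in2^{-j}\mathbb Z^{d-1}\cap[-1,1]^{d-1}$. They are

$$A_j\,\zeta(2^j(x-m))\;a_{j,m}\cdot(1,2^j(x-m)),\qquad A_j=\epsilon\,(j+1)^{-2}4^{-j}.$$

Here $\zeta$ is smooth, equals 1 on $[-2,2]^{d-1}$ and is supported in $(-3,3)^{d-1}$. The vectors $a_{j,m}\in\mathbb R^d$ have density proportional to $(1-|a|^2)_+^d$.

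The *ripples* are indexed by $o\in2h\mathbb Z^{d-1}\cap[-1,1]^{d-1}$ and supported in the *cells* $o+[-h,h]^{d-1}$. They are $\epsilon h^2u_{\xi_o}((x-o)/h)$, where

$$u_\xi(y)=\psi(y)^2\,\tilde y^\top\xi\,\tilde y,\qquad\tilde y=(1,y^{(1)},\dots,y^{(q)}).$$

Here the $y^{(i)}$ are the coordinates of $y$, and $\psi\not\equiv0$ is smooth and supported in $(-1,1)^{d-1}$. The matrices $\xi_o$ have density $p_+$ in one population and $p_-$ in the other, with $p_\pm$ as in (7) for $n=q$ and any fixed $p$.

In both cases $\|f\|_{C^2}\le C\epsilon$, so both populations belong to $\mathcal P_{r_0}$. For $y_0,\dots,y_q\in\mathbb R^{d-1}$, we write $\Delta=\det(\tilde y_0,\dots,\tilde y_q)$.

**Lemma 5.** *If $\epsilon$ is small, the two values of $\theta_q$ differ by at least $ch^2$ for all small $h$.*

*Proof.* We first show that the constant $\Omega\int u_\xi\,e_q(D^2u_\xi)\,dy$ is positive. For a set $I$ of $q$ coordinates, let $D_I=\det(\partial/\partial y_l^{(i)})_{1\le l\le q,\,i\in I}$. Then

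$$u\,e_q(D^2u)(y)=\frac1{q!}\sum_ID_I^2\prod_{l=0}^qu(y_l)\,\Big|_{y_0=\dots=y_q=y}.$$

By Lemma 3(ii), $\Omega\prod_lu_\xi(y_l)=\Delta^2\prod_l\psi(y_l)^2$. The polynomial $\Delta^2$ is homogeneous of degree $2q$ in the differences $y_l-y_0$. On the diagonal, therefore, all $2q$ derivatives must fall on it, and only $I=\{1,\dots,q\}$ contributes. For that $I$ we have $D_I^2\Delta^2>0$, since $R(\partial)R>0$ for every nonzero real homogeneous polynomial $R$. So the constant is a positive multiple of $\int\psi^{2q+2}$.

Under a deformation with normal velocity $v$, the derivative of $M_q$ is $q\int v\,e_q(\kappa)\,d\sigma$; see [17]. On a graph, $e_q(\kappa)=U(\nabla f,D^2f)$. Here $U(\eta,A)$ is smooth in $\eta$, is a homogeneous polynomial of degree $q$ in $A$, and $U(0,A)=e_q(-A)$.

Let $f^\circ$ be the sum of the tilts and put $\eta=\nabla f^\circ(o)$. Throughout the cell $o$ the slope is $\eta+O(h)$. So adding its ripple changes $M_q$ by

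$$q\epsilon h^{d+1}\Big[\int_0^1\!\!\int u_\xi(y)\,U\big(\eta,\,D^2f^\circ(o+hy)+s\epsilon D^2u_\xi(y)\big)\,dy\,ds+O(h)\Big].$$

The double integral is a polynomial in $\xi$ of degree at most $q+1$. Integration against $\Omega p$ leaves only its top part, $\epsilon^q(q+1)^{-1}\int u_\xi\,U(\eta,D^2u_\xi)\,dy$. By the first paragraph, the result is nonzero at $\eta=0$. By continuity it keeps its sign, and stays bounded away from zero, for $|\eta|\le C\epsilon$. The contributions of the cells add up, and there are at least $ch^{1-d}$ cells. ∎

For a cell $o$ and a level $j$, choose a grid point $m$ of level $j$ with $|m-o|_\infty\le2^{-j}$. Let $\mathcal F_j$ be generated by all the coefficients except $a=a_{j,m}$ and $\xi=\xi_o$. Consider $q+1$ points $(x_l,z_l)$ of the box, with every $x_l$ in the cell. Let $H_j^2$ be the squared Hellinger distance between the laws of their labels, given $\mathcal F_j$, when $\xi$ has density $p_+$ or $p_-$.

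**Lemma 6.** *Whatever the values of the coefficients generating $\mathcal F_j$,*

$$\int H_j^2\,\prod_{l=0}^qdx_l\,dz_l\le C\,h^{(d+2)(q+1)}\,\big[(j+1)^22^j\big]^{q+1}.$$

*Proof.* Write $x_l=o+hy_l$. We subtract the $\mathcal F_j$-measurable part of $f(x_l)$ from $z_l$. The vector of remaining heights is $A_jVa+\omega(\xi)$, where $\omega_l(\xi)=\epsilon h^2u_\xi(y_l)$ and $V$ has rows $(1,2^j(x_l-m))$.

Let $Y$ be the $(q+1)\times d$ matrix with rows $(1,y_l)$, and let $s$ be its smallest singular value. Then $s>0$ almost everywhere, and $|\Delta|\le Cs$. We have $V=YS$, where $S$ is a triangular matrix with $\|S^{-1}\|\le C/(2^jh)$. So the smallest singular value of $A_jV$ is at least $c\lambda s$, where $\lambda=A_j2^jh$.

Let $\pi$ be the density of $A_jVa$. For a pattern $\beta$ of labels, let $F_\beta(z)$ be the probability that $A_jVa-z$ lies in the corresponding orthant. Then $\partial_0\cdots\partial_qF_\beta=\pm\pi$.

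The projection $a'$ of $a$ onto the row space of $V$ has density proportional to $(1-|a'|^2)_+^{\,d+(d-q-1)/2}$. Suppose that $z=A_jVa'$ and $\rho=1-|a'|>0$. Then $\pi\ge c\pi(z)$ on the ball of radius $c\rho\lambda s$ around $z$, and so $F_\beta(z)\ge c\pi(z)(\rho\lambda s)^{q+1}$. Consequently,

$$\int\frac{\pi^2}{F_\beta}\,dz\le C(\lambda s)^{-(q+1)}\,\mathrm E(1-|a'|)^{-(q+1)}\le C(\lambda s)^{-(q+1)}. \tag{12}$$

The two probabilities of the pattern are $P_\pm=\int F_\beta(z-\omega(\xi))\,p_\pm(\xi)\,d\xi$. We apply Lemma 3(ii) to mollifications of $F_\beta$ and use (7). This gives

$$|P_+-P_-|\le Ch^{2(q+1)}\Delta^2\int\pi(z-\omega(\xi))\,p(\xi)\,d\xi,$$

$$P_++P_-\ge c\int F_\beta(z-\omega(\xi))\,p(\xi)\,d\xi .$$

Now $H_j^2\le\sum_\beta(P_+-P_-)^2/(P_++P_-)$. The Cauchy–Schwarz inequality and (12) yield

$$\int H_j^2\,dz\le Ch^{4(q+1)}\Delta^4(\lambda s)^{-(q+1)}\le Ch^{4(q+1)}\lambda^{-(q+1)}s^{3-q}.$$

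If $s\le t$, then one of the $y_l$ is within $Ct$ of the affine hull of the other $q$. The set of such $(y_0,\dots,y_q)$ has measure at most $Ct^{d-q}$. Hence $s^{3-q}$ is integrable when $q-3<d-q$, which is our assumption $2q\le d+2$. The change of variables from $x$ to $y$ contributes $h^{(d-1)(q+1)}$, and the lemma follows. ∎

It remains to account for the other points of the record, which may carry information about the tilts.

**Lemma 7.** *The laws of one record under the two populations satisfy $H^2\le Ch^{\gamma_q}$.*

*Proof.* Fix the design $Z=(Z_0,\dots,Z_{k-1})$. We pass from one population to the other by changing the law of one $\xi_o$ at a time. Let $H_o^2(Z)$ be the squared distance between the laws of the labels at the step for cell $o$. By Lemma 3(i), it vanishes unless at least $q+1$ design points lie over that cell. At most $k$ cells qualify, so the triangle inequality gives

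$$H^2\le k\sum_o\mathrm E\,H_o^2(Z).$$

There are $O(h^{1-d})$ cells, and $\gamma_q+d-1=(d+2)(q+1)$. It therefore suffices to show that $\mathrm E\,H_o^2(Z)\le Ch^{(d+2)(q+1)}$.

Let $f_j$ be the sum of the tilts of levels below $j$. For small $\epsilon$, both $|f-f_j|$ and $|f_{j+1}-f_j|$ are at most $4^{-j}/2$. The sets

$$R_j=\{(x,z):\ |x-o|_\infty\le4\cdot2^{-j},\ |z-f_j(x)|\le4^{-j}\},\qquad0\le j\le J,$$

are thus nested, and $\mu(R_j)\le C2^{-j(d+1)}$. The label of a point outside $R_j$ is $\mathcal F_j$-measurable. Indeed, either neither of the two hidden terms reaches its horizontal position, or it is too far from the graph of $f_j$ for them to matter.

Let $j^*$ be the first $j$ for which $R_j$ contains at most $q+1$ design points, with $j^*=\infty$ if there is none. Given $Z$, the event $\{j^*=j\}$ depends only on tilts of levels below $j$, so it belongs to $\mathcal F_j$. By convexity of the squared Hellinger distance, we may condition on $\mathcal F_j$ on this event. On $\{j^*=\infty\}$ we use the trivial bound 2.

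On $\{j^*=j\}$, Lemma 3(i) shows that the conditional distance vanishes unless $R_j$ contains exactly $q+1$ points, all over the cell $o$. In that case it is the quantity $H_j^2$ of Lemma 6 for those points. If $j\ge1$, one further design point must also lie in $R_{j-1}$. Given $\mathcal F_j$ and those $q+1$ points, this has probability at most $C2^{-j(d+1)}$.

Finally, $j^*=\infty$ requires $q+2$ points in $R_J$. Summing over the possible indices of the points, we obtain

$$\mathrm E\,H_o^2(Z)\le Ch^{(d+2)(q+1)}\sum_{j\ge0}(j+1)^{2q+2}\,2^{-j(d-q)}+Ch^{(d+1)(q+2)}.$$

Since $q<d$, the series converges and $(d+1)(q+2)>(d+2)(q+1)$. ∎

Choose the largest dyadic $h$ for which the bound in Lemma 7 is at most $1/N$. Lemma 5 and Le Cam's method give a risk of at least $ch^2\ge cN^{-2/\gamma_q}$. This proves Theorem 4. ∎
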